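# A SHORT PROOF OF THE DRIFT-PLUS-PENALTY GUARANTEE FOR ONLINE CACHING WITH FETCHING COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the main theorem of Shashank and Bharath on DPP-Cache, a Drift-Plus-Penalty (DPP) algorithm for caching under a fetching budget. Their cache hit bound is obtained with the same constants and probability, for every $V>0$, from a case distinction and one use of Azuma's inequality. Their fetching cost bound follows on every sample path by comparing the algorithm's decision with leaving the cache unchanged. The printed form of this second bound omits a factor $1/\alpha$ that its own derivation requires. We restore the factor and show by an example that the bound is false without it. The example also disproves the vanishing regret rate stated as a corollary of the theorem.

***Index Terms*—** Caching, fetching cost, drift-plus-penalty, virtual queue, sample path bounds.

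## 1. INTRODUCTION

A cache that follows changing demands must pay for the files it fetches. The DPP method [2] handles a time average budget of this kind by recording overspending in a virtual queue and using the queue as a price. Shashank and Bharath [1] applied it to caching with predicted, arbitrarily correlated demands. Their main result, Theorem 1 of [1], bounds both the excess fetching cost and the loss in cache hit against the $T$-slot lookahead benchmark of Neely [3].

The only earlier argument for this theorem that we know is the one in [1], which adapts the method of Wei, Yu and Neely [4]. It builds a supermartingale from the DPP objective and truncates it at a stopping time. To control the truncation, it derives a negative queue drift from Lagrangian optimality conditions, converts the drift into an exponential moment bound, and takes union bounds over blocks. On the other hand, Neely showed in several settings that a queue is bounded deterministically if the controller stops feeding it above a threshold (see [5] and [6, Lemma 4]). We borrow this idea. The authors in [7] observed, for wireless scheduling, that switching costs can defeat the usual Lyapunov analysis, and our example is in the same spirit.

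**Contributions of the paper:** We prove the theorem without Lyapunov drift, duality, stopping times or moment bounds on the queue. Beyond the Cauchy–Schwarz and Jensen inequalities, the only outside result used is Azuma's inequality. The key observation is that the cache hit bound needs no analysis of the queue. If the budget can bind, the bound exceeds the largest possible loss. If it cannot, the queue stays empty and the algorithm caches the files with the highest predicted demands. The whole proof is in Secs. 7 and 8.

Two printed claims of [1] are false, so we do not prove them. The first is the fetching cost inequality without the factor $1/\alpha$; we prove a deterministic strengthening of the corrected inequality. The second is the cache hit rate in Corollary 1 of [1], which is not part of the main theorem. Sec. 4 gives one counterexample to both.

## 2. CACHING MODEL AND PROBLEM SETUP

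We use the fractional model analyzed in [1]. There are $F$ files, and the cache state in slot $t$ is a vector $X_t$ in
$$\mathcal X:=\{X\in[0,1]^F:\mathbf 1^\top X=C\}.$$
The demand vector is $\Theta_t$, and the cache hit is $\Theta_t^\top X_t$. The fetching cost is $f_t:=\delta_t\|X_t-X_{t-1}\|_1$, and its budget is $\nu>0$ per slot. A prediction $\hat\Theta_t$ is formed from past demands, with squared error $E_t:=\|\hat\Theta_t-\Theta_t\|_2^2$. We write $d$ for the constant $d_{\max}$ of [1].

**Assumption 1** *For all $t$, $\Theta_t\in[0,d]^F$ and $0\le\delta_t\le\delta_{\max}$.*

Block $r$ consists of the slots $I_r:=\{rT+1,\dots,(r+1)T\}$. A genie who knows the demands of the block chooses $X_t^*\in\mathcal X$, $t\in I_r$, to maximize $\sum_{t\in I_r}\Theta_t^\top X_t^*$ subject to $\sum_{t\in I_r}\|X_t^*-X_{t-1}^*\|_1\le T\nu$. Let $\mathcal F_r$ be the history through block $r$, with $\mathcal F_{-1}$ containing the initialization. Thus $\Theta_t,\hat\Theta_t,X_t^*$ are $\mathcal F_r$-measurable for $t\in I_r$.

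For all $X,X'\in\mathcal X$, we have
$$0\le\Theta_t^\top X\le dC,\qquad \|X-X'\|_1\le 2C,\qquad |(\hat\Theta_t-\Theta_t)^\top X|\le e_t:=\sqrt{CE_t}.\tag{1}$$
The last inequality is Cauchy–Schwarz together with $\|X\|_2^2\le\|X\|_1=C$.

### 2.1. The DPP-Cache Algorithm

Fix $V>0$ and $X_0\in\mathcal X$, and set $Q(1)=0$. In slot $t\ge1$, the algorithm of [1] selects
$$X_t\in\arg\min_{X\in\mathcal X}\left[Q(t)\,\delta_t\|X-X_{t-1}\|_1-V\hat\Theta_t^\top X\right],\tag{2}$$
and then sets
$$Q(t+1)=\max\{Q(t)+f_t-\nu,\,0\}.\tag{3}$$
We have dropped from (2) the term $-Q(t)\nu$, which does not depend on $X$.

## 3. PERFORMANCE GUARANTEES OF DPP-CACHE

The loss, the prediction error and the excess fetching cost are
$$\Phi_{loss}:=\frac1{RT}\sum_{r=0}^{R}\sum_{t\in I_r}\left(\mathbb E[\Theta_t^\top X_t^*\mid\mathcal F_{r-1}]-\Theta_t^\top X_t\right),$$
$$\mathtt{mse}_{R,T}:=\frac1{RT}\sum_{r=0}^{R}\sum_{t\in I_r}\left(\sqrt{\mathbb E[E_t\mid\mathcal F_{r-1}]}+\sqrt{E_t}\right),\qquad F_{R,T}:=\frac1{RT}\sum_{t=1}^{RT-1}(f_t-\nu).$$
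These are the definitions of [1], with the misprinted subscripts $\tau$ and $rT-1$ read as $t$. Our proof applies equally if the sums over $r$ end at $R-1$.

The constants are also those of [1]. Let $B:=\sqrt{4C^2+\nu^2}$, $q:=\delta_{\max}C+\nu$, and
$$\alpha:=\frac{3(T-1)\nu}{3T^2(\delta_{\max}+\nu)+T\nu(\delta_{\max}+\nu)(T-1)},$$
$$\rho:=1-\frac{3(T-1)^2\nu^2}{6T^2(\delta_{\max}+\nu)^2+2T\nu(\delta_{\max}+\nu)(T-1)},$$
$$D:=\frac{e^{\alpha Tq}-\rho}{1-\rho}\,e^{4\alpha VdCT/\nu},\qquad c_1:=\frac1\alpha\log\frac{2DR}{\delta},$$
$$\beta_T:=\delta_{\max}CTc_1+2TVdC+\frac{(\delta_{\max}^2C^2+q^2)T^2}{2},$$
$$\Delta_{T,R,V}:=\sqrt{\frac{2\beta_T^2\log\frac2\delta}{RT^2V^2}}+\frac{(\delta_{\max}^2C^2+q^2)T}{2V}.$$
They require $T\ge2$, since $T=1$ gives $\alpha=0$ and $\rho=1$. The following theorem is proved in Sec. 8.

**Theorem 1** *Let $T\ge2$, $R\ge1$, $V>0$ and $\delta\in(0,1)$. Under Assumption 1, DPP-Cache satisfies the following.*

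*(1) With probability at least $1-\delta/2$,*
$$\Phi_{loss}\le\Delta_{T,R,V}+\frac{\alpha B^2+2C\delta_{\max}\log\frac{2DR}{\delta}}{2\alpha V}+\sqrt C\,\mathtt{mse}_{R,T}.\tag{4}$$

*(2) If the predictions lie in $[0,d]^F$, then on every sample path*
$$F_{R,T}\le\frac1{RT}\left(\frac{VdC}{\nu}+2C\delta_{\max}\right)\le\frac1{\alpha RT}\log\frac{2D}{\delta}.\tag{5}$$

Since (5) is deterministic, the two bounds hold together with probability at least $1-\delta/2$. The lower bound on $V$ imposed in [1] is not needed.

Part (2) differs from the printed statement in two respects, and Sec. 4 shows that both changes are necessary. First, we state the bound on the predictions, which [1] uses implicitly in its equation (30). Clipping enforces it without increasing $E_t$. Second, equation (6) of [1] reads
$$F_{R,T}\le\frac1{RT}\log\frac{2D}{\delta}.\tag{6}$$
It is derived there from the tail bound $\Pr\{Q(RT)>c\}\le De^{-\alpha c}$. The right side equals $\delta/2$ at $c=\frac1\alpha\log\frac{2D}\delta$, so that derivation leads to the last expression in (5).

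The fetching cost rate $\mathcal O(V\log(1/\delta)/R)$ announced in [1] remains valid and can be improved.

**Corollary 1** *In the setting of part (2), $F_{R,T}\le\mathcal O(V/(RT))$ on every sample path for $V$ bounded away from zero. Moreover, (6) itself holds whenever $(4\alpha T-1)Vd\ge2\nu\delta_{\max}$.*

**Remark:** The middle term of (4) appears to decay as $1/V$. However, $\log D$ grows linearly in $V$, and the term is always at least $4dC^2\delta_{\max}T/\nu$. When $\nu\le2C\delta_{\max}$, the proof shows that (4) holds for every caching policy. The next section shows that a non-vanishing term is unavoidable for DPP-Cache.

## 4. AN EXAMPLE

This section is not used in the proof of Theorem 1.

**Demand Description:** Let $C=200$, $\nu=100$ and $d=\delta_t=\delta_{\max}=1$. The catalog consists of three groups $G_0,G_1,G_2$ of $C$ files each. In slot $t$, each file of $G_{t\bmod 2}$ has demand $1$, each file of $G_{(t+1)\bmod2}$ has demand $0$, and each file of $G_2$ has demand $3/4$. The cache initially holds $G_0$. The predictions are exact, so $\mathtt{mse}_{R,T}=0$.

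**Proposition 1** *Fix $T\ge4$ and an odd integer $V>400$. In this example:*

*(1) $RT\,F_{R,T}>V/2-200$ for all large $R$, whereas $\log\frac{2D}\delta\le V/4+K$ for a constant $K$ depending only on $T$ and $\delta$.*

*(2) $\liminf_{R\to\infty}\Phi_{loss}\ge25$.*

*Proof:* See Sec. 9.

**Consequences:** These values of $V$ meet the requirement of [1], which here is $V\ge37.5$. By part (1), inequality (6) fails with probability one for large $V$ and $R$. By part (2), the rate
$$\Phi_{loss}\le\mathcal O\left(\frac{T^2+T\log R}{V\sqrt R}+\frac TV\right)+\mathtt{mse}_{R,T}$$
in Corollary 1 of [1] also fails, as one sees by letting $R\to\infty$ and then $V\to\infty$.

Finally, multiplying the predictions by an odd integer $k$ has the same effect on (2) as replacing $V$ by $kV$. It gives $RT\,F_{R,T}>kV/2-200$ for large $R$. Hence (5) cannot hold without a bound on the predictions.

## 5. CONCLUSIONS

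We derived the main guarantee for DPP-Cache from two elementary facts. The virtual queue can grow only while it is below $VdC/\nu$, and it is identically zero whenever the cache hit bound is nontrivial. This yields the cache hit bound of [1] as stated and a deterministic form of the corrected fetching cost bound. Vanishing regret under a binding budget would require a different algorithm or further assumptions on the demands.

## 7. USEFUL LEMMA

The following is all that the proof needs about $\alpha$, $\rho$ and $D$.

**Lemma 1** *For $T\ge2$, we have $\alpha>0$ and $c_1\ge\frac1\alpha\log D\ge Tq+\frac{4VdCT}{\nu}$.*

*Proof:* The definitions give $\alpha>0$ and $0<\rho<1$. The first inequality holds because $2R/\delta\ge1$. For the second, apply $e^x-\rho\ge(1-\rho)e^x$, valid for $x\ge0$, with $x=\alpha Tq$. ∎

## 8. PROOF OF THE MAIN RESULT

We use Azuma's inequality [8] in the following form. If $\xi_0,\dots,\xi_R$ are martingale differences with $|\xi_r|\le c$, and $\eta\in(0,1)$, then $\sum_r\xi_r\le c\sqrt{2(R+1)\log(1/\eta)}$ with probability at least $1-\eta$.

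### 8.1. Average cache hit

All three terms on the right side of (4) are nonnegative.

*Case 1: $\nu\le2C\delta_{\max}$.* By (1) and Lemma 1,
$$\Phi_{loss}\le\frac{R+1}{R}\,dC\le2dC\le\frac{C\delta_{\max}}{V}\cdot\frac{4VdCT}{\nu}\le\frac{C\delta_{\max}c_1}{V}.$$
This is at most the middle term of (4).

*Case 2: $\nu>2C\delta_{\max}$.* Now $f_t<\nu$ in every slot, so $Q(t)=0$ for all $t$. By (2), $X_t$ maximizes $\hat\Theta_t^\top X$ over $\mathcal X$, and (1) gives
$$\Theta_t^\top X_t^*-e_t\le\hat\Theta_t^\top X_t^*\le\hat\Theta_t^\top X_t\le\Theta_t^\top X_t+e_t.$$
The right side is nonnegative. Hence $W_t:=\max\{\Theta_t^\top X_t^*-e_t,\,0\}$, which lies in $[0,dC]$, satisfies
$$\Theta_t^\top X_t^*\le W_t+e_t\qquad\text{and}\qquad-\Theta_t^\top X_t\le-W_t+e_t.$$
For $t\in I_r$, take the conditional expectation of the first inequality given $\mathcal F_{r-1}$ and add the second. Summing, and using Jensen's inequality $\mathbb E[e_t\mid\mathcal F_{r-1}]\le\sqrt{C\,\mathbb E[E_t\mid\mathcal F_{r-1}]}$, we get
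$$\Phi_{loss}\le\frac1{RT}\sum_{r=0}^R\xi_r+\sqrt C\,\mathtt{mse}_{R,T},\qquad\xi_r:=\sum_{t\in I_r}\big(\mathbb E[W_t\mid\mathcal F_{r-1}]-W_t\big).$$
The $\xi_r$ are martingale differences with respect to $(\mathcal F_r)$, and $|\xi_r|\le TdC$. By Azuma's inequality, with probability at least $1-\delta/2$,
$$\frac1{RT}\sum_{r=0}^R\xi_r\le\frac{dC}{R}\sqrt{2(R+1)\log\tfrac2\delta}\le2dC\sqrt{\frac{\log\frac2\delta}{R}}\le\Delta_{T,R,V},$$
where the last step uses $\beta_T\ge2TVdC$. This proves (4).

### 8.2. Average fetching cost constraint

Comparing $X_t$ with the feasible choice $X=X_{t-1}$ in (2) gives
$$Q(t)f_t\le V\hat\Theta_t^\top(X_t-X_{t-1})\le VdC.$$
The queue grows in slot $t$ only if $f_t>\nu$, which forces $Q(t)\le VdC/\nu$. It then grows by at most $f_t\le2C\delta_{\max}$. By induction, $Q(t)\le VdC/\nu+2C\delta_{\max}$ for all $t$. Since (3) gives $f_t-\nu\le Q(t+1)-Q(t)$, we have for every $N$
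$$\sum_{t=1}^{N}(f_t-\nu)\le Q(N+1)\le\frac{VdC}\nu+2C\delta_{\max}\le\frac1\alpha\log D,\tag{7}$$
where the last step uses Lemma 1 and $Tq\ge2C\delta_{\max}$. Taking $N=RT-1$ proves (5), and with it Theorem 1. ∎

The first claim of Corollary 1 is immediate from (5). Under the condition in its second claim, Lemma 1 gives $\log D\ge4\alpha T\,VdC/\nu\ge VdC/\nu+2C\delta_{\max}$, so (5) implies (6).

## 9. PROOF OF PROPOSITION 1

Suppose that $X_{t-1}$ holds exactly $G_0$ or exactly $G_1$, and that $Q(t)$ is an integer. Then $Q(t)\ne V/2$. If the cached group has demand $1$ in slot $t$, keeping it is the unique minimizer of (2). If it has demand $0$, moving mass $m\in[0,C]$ out of it gives an objective value of at least $(2Q(t)-V)m$. Equality holds exactly when all of that mass goes to $G_{t\bmod2}$. In this case the algorithm therefore switches entirely to $G_{t\bmod2}$ if $Q(t)<V/2$, and otherwise stays. By induction, the supposition holds in every slot.

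*Part (1).* Call slot $t$ *low* if $Q(t)<V/2$. After a low slot $t$, the cache holds $G_{t\bmod2}$, whose demand in slot $t+1$ is $0$. So in a run of consecutive low slots, every slot except possibly the first has a switch, which raises the queue by $2C-\nu=300$. Slot $1$ also has a switch, so the queue initially climbs until it exceeds $V/2$.

The queue falls by at most $100$ per slot. Every later run of low slots thus starts above $V/2-100$, and the queue can fall only in the first slot of the run. Hence, after the initial climb, $Q(t)>V/2-200>0$. The truncation in (3) is therefore never active, and $RT\,F_{R,T}=Q(RT)>V/2-200$ for all large $R$.

On the other hand, $\alpha T<3/(\delta_{\max}+\nu)=3/101$. With $K:=\log\frac{2(e^{\alpha Tq}-\rho)}{\delta(1-\rho)}$, we get
$$\log\frac{2D}{\delta}=K+8\alpha TV\le K+\frac V4.$$

*Part (2).* Let $h_t:=\Theta_t^\top X_t$, and let $t\ge2$. If there is no switch in slot $t$, then $h_{t-1}+h_t=C$. If there is one, then $f_t=2C$ and $h_{t-1}+h_t\le2C$. In both cases $h_{t-1}+h_t\le C+f_t/2$. Summing and using (7),
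$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^Nh_t\le\frac C2+\frac\nu4=125.$$
From any state, the genie can move to $G_2$ in the first slot of a block and remain there, since $2C\le T\nu$. Its average hit in every block is thus at least $3C/4=150$. Therefore $\liminf_{R\to\infty}\Phi_{loss}\ge25$. ∎
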